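\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\DeclareMathOperator*{\argmin}{argmin}
\renewcommand\P{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand{\Var}{\textnormal{Var}}
\newcommand{\lfdr}{\textnormal{lfdr}}
\newcommand{\bFDR}{\textnormal{bFDR}}
\newcommand{\Reg}{\textnormal{Reg}}
\newcommand{\C}{\mathcal{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{The Support Line procedure is instance optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Support Line (SL) procedure controls the boundary false discovery rate (bFDR), and several recent methods improve on it. We bound how much any method can improve on it. Performance is measured by the expected amount by which the local false discovery rate of the last rejection falls short of its target. For every number of hypotheses $m$ and every monotone two-groups model, SL is within an explicit factor of the best procedure with the same bFDR guarantee, even a procedure designed with full knowledge of the model. For smooth densities, the possible gain over SL is asymptotically below $6\%$. Similar bounds compare every adaptive procedure to SL run with the true null proportion. We also show that every bFDR-controlling procedure has classification regret of order at least $m^{-2/3}$ at each smooth model. The cube-root behavior of SL is therefore forced by bFDR control itself.
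\end{abstract}

\section{Introduction}

An analyst who follows up on discoveries one at a time can err in two ways: by continuing past the point where a discovery is worth pursuing, or by stopping before it. The boundary false discovery rate guards against the first mistake. Let $p_1,\dots,p_m$ be $p$-values for $H_1,\dots,H_m$. A \textit{procedure} rejects the $R$ smallest, where $R$ is a measurable function of the data and possibly of an independent random seed, and ties are broken by index. Following \citet{soloff2024} and \citet{xiang2026}, set
\[
\bFDR(R)=\P(R>0,\ H_{(R)}\text{ is true}).
\]
By a \textit{configuration} we mean a choice of $m_0$ true nulls together with a law under which the $p$-values are independent and the null ones are Uniform$(0,1)$. The SL$(\ell)$ procedure of \citet{soloff2024} uses the largest minimizer
\[
R_\ell=\argmin_{k=0,\dots,m}\Big\{p_{(k)}-\frac{\ell k}{m}\Big\},\qquad p_{(0)}=0,
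\]
and has $\bFDR\le \ell m_0/m$ in every configuration.

Adaptive versions of SL gain power by estimating the null proportion \citep{soloff2024,mostow2026a}. The minimally adaptive procedure (MASL) of \citet{mostow2026b} never rejects less than SL, and another enlargement of SL appears in \citet{ramdas2026}. \citet{mostow2026b} ask whether MASL is admissible in some suitable class, and whether closure arguments can deliver larger gains. Both are instances of a broader question: how good can a bFDR-controlling procedure be? There is reason to suspect that SL is far from the limit. It relies on the Grenander density estimator, so its threshold fluctuates on the slow scale $m^{-1/3}$ \citep{soloff2024}, and the true local false discovery rate (lfdr) at that threshold is visibly noisy in simulations \citep[Section 4.3]{mostow2026a}. A carefully calibrated kernel or parametric estimator might be expected to do much better.

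In this paper, we show that it cannot. We compare SL with all procedures in the classes
\begin{align*}
\C_0(\ell)&=\{R:\ \bFDR(R)\le \ell m_0/m \text{ in every configuration}\},\\
\C(\alpha)&=\{R:\ \bFDR(R)\le \alpha \text{ in every configuration}\}.
\end{align*}
The first class has the same guarantee as SL. The second contains MASL and every other valid adaptive procedure. Competitors need not be symmetric, monotone or deterministic, and a different one may be chosen for each distribution of the data. Even so, apart from learning the null proportion, they gain at most a constant factor over SL.

The closest earlier result is the asymptotic analysis of SL itself by \citet{soloff2024}. We are not aware of earlier distribution-by-distribution lower bounds for these classes. Minimax bounds would not suffice, since they allow a procedure to do much better at particular distributions. The idea of requiring validity everywhere while measuring performance at a single distribution is borrowed from the theory of confidence intervals \citep{low1997,cai2013,armstrong2018}.

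\section{Main result}

We evaluate procedures in a \textit{monotone two-groups model}. The pairs $(H_i,p_i)$ are i.i.d., each $H_i$ is true with probability $\pi_0$, and $p_i$ is uniform if $H_i$ is true and has a nonincreasing density $f_1$ otherwise. Write $f=\pi_0+(1-\pi_0)f_1$ and $\lfdr(t)=\pi_0/f(t)$. Throughout, $\ell\in(0,1)$ and $\alpha=\pi_0\ell>0$. Let
\[
\lambda(t)=\frac{\lfdr(t)}{\alpha}=\frac1{\ell f(t)}\quad(0<t\le1),\qquad \lambda(0)=0,
\]
and let $\tau=p_{(R)}$ denote the threshold of the procedure under discussion. Every procedure in $\C_0(\ell)$ or $\C(\alpha)$ satisfies $\E\lambda(\tau)\le1$.

The number of rejections is a poor yardstick here, since rejecting everything with probability $\alpha$ is valid at level $\alpha$. The goal is to stop where the lfdr reaches $\alpha$. We therefore consider the \textit{shortfall}
\[
S(R)=\E\big(1-\lambda(\tau)\big)_+ .
\]
Because $\E\lambda(\tau)\le 1$, we have $S(R)\le\E|\lambda(\tau)-1|\le 2S(R)$. Up to a factor of two, the shortfall is thus the mean relative error of the lfdr at the last rejection. Section~\ref{sec:smooth} also treats classification regret.

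The best possible shortfall is governed by how many $p$-values have lfdr near $\alpha$. Define
\[
d(t)=\frac{|1-\lambda(t)|}{\max\{1,\lambda(t)\}},\qquad
\delta_m=\max\Big\{\delta\in[0,1]:\ m\int_0^1\big(\delta-d(t)\big)_+^2f(t)\,dt\le\frac12\Big\}.
\]
Note that $d\le\min\{1,|1-\lambda|,|\log\lambda|\}$ and $d(0)=1$.

\begin{theorem}\label{thm:main}
For every $m\ge1$ and every monotone two-groups model:
\begin{enumerate}
\item[(i)] $S(R_\ell)\le\delta_m$;
\item[(ii)] $S(R)\ge(\pi_0-\alpha)\,\delta_m/5$ for every $R\in\C_0(\ell)$;
\item[(iii)] $S(R)\ge(1-\alpha)\,\delta_m/10$ for every $R\in\C(\alpha)$.
\end{enumerate}
\end{theorem}

\begin{corollary}
For every $m\ge1$ and every monotone two-groups model,
\[
S(R_\ell)\le\frac{5}{\pi_0(1-\ell)}\inf_{R\in\C_0(\ell)}S(R),
\qquad
S(R_{\alpha/\pi_0})\le\frac{10}{1-\alpha}\inf_{R\in\C(\alpha)}S(R).
\]
\end{corollary}

The infima are taken after the model is fixed, while SL$(\ell)$ uses no knowledge of it. No smoothness is assumed, and the model may change with $m$, as in sparse problems. If $d(t)\asymp|t-t^*|^\gamma$ near a point $t^*\in(0,1)$, then $\delta_m\asymp m^{-\gamma/(2\gamma+1)}$. If the lfdr equals $\alpha$ on an interval, then $\delta_m\asymp m^{-1/2}$.

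\subsection{The upper bound for SL}

We run SL on subintervals. Put $c=\ell/m$. For a finite set of points in $(0,1]$, let $X(t)=\#\{\text{points}\le t\}-t/c$. For $J=(a,b]$, let $\tau_J$ be the largest maximizer of $X$ on $[a,b]$, and let
\[
D_J=\max_{[a,b]}X-X(b),\qquad n=(b-a)/c .
\]
Say that $J$ \textit{fires} if $\tau_J>a$, in which case $\tau_J$ is one of the points. The SL threshold is $\tau_{(0,1]}$. Part (a) below is a local form of Lemma 2 of \citet{soloff2024}; a similar running-extremum argument is used by \citet{soloff2026}.

\begin{lemma}\label{lem:local}
(a) Fix the points and add one more at $t\in J$. The set of $t$ for which the new $\tau_J$ equals $t$ has length $c\min(1,D_J)$, where $D_J$ is computed before the addition.

(b) If $J$ contains $j$ independent uniform points, then $\P(J\text{ fires})=\min(1,j/n)$ and $\E\min(1,D_J)=\min\{1,n/(j+1)\}$.
\end{lemma}

\begin{proof}
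Let $M(t)=\max_{[t,b]}X$. Since $X$ only jumps upward, $M$ is continuous. Apart from finitely many $t$, its slope is $-1/c$ if $X(t)>X(s)$ for all $s\in(t,b]$, and zero otherwise. The new point adds one to $X$ on $[t,b]$. So, apart from finitely many $t$, it becomes the largest maximizer exactly when $M'(t)=-1/c$ and $M(t)\ge M(a)-1$. This set has length $c\min\{1,M(a)-M(b)\}$, which proves (a).

The interval fires when its $k$th smallest point is at most $a+ck$ for some $k$. By the equality of \citet{simes1986}, this has probability $\min(1,j/n)$. Applying (a) to each of $j+1$ uniform points then gives $\min\{1,(j+1)/n\}=\{(j+1)/n\}\,\E\min(1,D_J)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Write $S=S(R_\ell)$, and let $D'_J$ be computed from $p_1,\dots,p_{m-1}$. Since $m\lambda f=1/c$, Lemma~\ref{lem:local}(a) gives
\begin{equation}\label{eq:identity}
\E\big[\lambda(\tau_J);\,J\text{ fires}\big]=\E\min(1,D'_J).
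\end{equation}
As $D'_{(0,1]}\ge m/\ell-(m-1)\ge1$, we get $\E\lambda(\tau)=1$. Let $t^*=\sup\{t:\lambda(t)\le1\}$. Consider an interval $J$ with $t^*$ as an endpoint. Let $N$ and $N'$ count the points of $p_1,\dots,p_m$ and of $p_1,\dots,p_{m-1}$ in $J$, and let $\mu=\E N$. Given their number, the points in $J$ are i.i.d.\ and stochastically smaller than uniform on $J$. Moving points to the left within $J$ cannot decrease $D_J$ or stop $J$ from firing.

First let $J=(a,t^*]$, and put $J_0=(0,t^*]$. If $\tau\le t^*$ then $\tau=\tau_{J_0}$, so $(1-\lambda(\tau))_+\le1-\lambda(\tau_{J_0})$ almost surely. By \eqref{eq:identity}, the inequality $D'_{J_0}\ge D'_J$, and Lemma~\ref{lem:local}(b),
\begin{equation}\label{eq:left}
S\le\E(1-D'_J)_+\le\E\Big(1-\frac n{N'+1}\Big)_+=\frac{\E(N-n)_+}{\mu}.
\end{equation}
The last step uses the binomial identity $\E[Ng(N)]=\mu\,\E g(N'+1)$.

Next let $J=(t^*,b]$, and put $J_1=(t^*,1]$. If $\tau>t^*$ then $J_1$ fires and $\tau=\tau_{J_1}$. Moreover, $J_1$ fires whenever $J$ does. Using $\E\lambda(\tau)=1$, then \eqref{eq:identity}, then Lemma~\ref{lem:local}(b),
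\begin{equation}\label{eq:right}
S=\E(\lambda(\tau)-1)_+\le\E\big[\lambda(\tau_{J_1})-1;\,J_1\text{ fires}\big]\le1-\P(J\text{ fires})\le\frac{\E(n-N)_+}{n}.
\end{equation}

Let $\nu=\max(\mu,n)$ and $\Delta=|\mu-n|$. Both \eqref{eq:left} and \eqref{eq:right} say that $\nu S\le\E Y_+$ for some $Y$ with mean $\Delta$ and variance at most $\nu$. Hence $\nu S\le(\Delta+\sqrt{\Delta^2+\nu})/2$, which implies $S(\nu S-\Delta)\le1/4$. With $\rho=m\max(f,1/\ell)$, we have in both cases $\nu=\int_J\rho(t)\,dt$ and $\Delta=\int_Jd(t)\rho(t)\,dt$.

By monotonicity, the part of $\{d<S\}$ on either side of $t^*$ is, up to endpoints, empty or such an interval $J$. For that interval,
\[
m\int_J(S-d)^2f\le S\int_J(S-d)\rho=S(\nu S-\Delta)\le\tfrac14 .
\]
Adding the two sides gives $m\int(S-d)_+^2f\le1/2$. Since also $S\le 1$, we conclude that $S\le\delta_m$.
\end{proof}

\subsection{Lower bounds for all procedures}

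Validity in every configuration is a family of linear constraints on a procedure. We combine them with nonnegative weights, as in the duality bounds for constrained testing problems of \citet{elliott2015} and \citet{rosset2022}. Our weight will depend on a smoothed count of the $p$-values whose lfdr is near $\alpha$.

\begin{lemma}\label{lem:dual}
Let $h:[0,1]\to[0,\infty)$ and $\Lambda:\mathbb R\to[0,\infty)$ be bounded and measurable, with $h(0)=0$. For each sum $A$ below, let $A^\circ$ be the same sum with the boundary hypothesis, if any, omitted.

(a) If $R\in\C_0(\ell)$, $A=\sum_{i\le m}h(p_i)$ and $A'=\sum_{i<m}h(p_i)$, then
\[
\E[\lambda(\tau)\Lambda(A^\circ)]\le\E\Lambda(A').
\]

(b) If $R\in\C(\alpha)$ and $A=\sum_{i:H_i\text{ false}}h(p_i)$, then
\[
\E\big[(1-\lambda(\tau))\Lambda(A^\circ)\big]\ge
\E\big[(1-\alpha\lambda(\tau))\{\Lambda(A^\circ)-\Lambda(A^\circ+h(\tau))\}\big].
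\]
\end{lemma}

\begin{proof}
(a) Let $\chi_i(p)$ be the probability, over the seed, that $i$ is the boundary index. The configuration with $H_i$ the only true null and $p_{-i}$ fixed shows that $\int_0^1\chi_i(p)\,dp_i\le\ell/m$. Since $\lambda f=1/\ell$, the two-groups model has $\E[\lambda(p_i)\chi_i(p)\mid p_{-i}]\le1/m$. Multiply by $\Lambda(\sum_{j\ne i}h(p_j))$, take expectations, and sum over $i$.

(b) Let $B$ indicate that the boundary hypothesis exists and is true. Conditioning on the truth values and the non-null $p$-values produces a configuration and fixes $A$. Therefore $\E[(\alpha-B)\Lambda(A)]\ge0$.

Now condition instead on all $p$-values, the seed, and all truth values except the one at the boundary. With probability $L=\alpha\lambda(\tau)$ we have $B=1$ and $A=A^\circ$. Otherwise $B=0$ and $A=A^\circ+h(\tau)$. This also holds when $R=0$. Thus
\[
\E\big[(\alpha-1)L\Lambda(A^\circ)+\alpha(1-L)\Lambda(A^\circ+h(\tau))\big]\ge0 .
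\]
Substitute $(\alpha-1)L=(\alpha-L)-\alpha(1-L)$ and divide by $\alpha$.
\end{proof}

For a center $x_0$ to be chosen, we use the Laplace weights
\[
w(x)=\tfrac12e^{-|x-x_0|},\qquad\Lambda(x)=\int_x^\infty w(y)\,dy .
\]
Then $w=\min(\Lambda,1-\Lambda)$, and $\log w$, $\log\Lambda$ and $\log(1-\Lambda)$ are all $1$-Lipschitz.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
For $y\ge0$ and $0\le k\le|\log y|$,
\begin{equation}\label{eq:pointwise}
(1-y)_++y\Lambda(x)\ge\Lambda(x-k).
\end{equation}
Indeed, if $y\ge1$ then $\Lambda(x-k)\le e^k\Lambda(x)\le y\Lambda(x)$. If $y<1$ then $1-\Lambda(x-k)\ge e^{-k}(1-\Lambda(x))\ge y(1-\Lambda(x))$.

For $\delta\in(0,1]$, let $h=(\delta-d)_+$ and $k=\delta-h=\min(\delta,d)$. Apply \eqref{eq:pointwise} to $\lambda(\tau)$, $k(\tau)$ and $x=A^\circ$. The right side then does not depend on the procedure, because
\[
A^\circ-k(\tau)=A-\delta=A'-k(p_m).
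\]
Lemma~\ref{lem:dual}(a) now gives
\begin{equation}\label{eq:lowerA}
S(R)\ge\E\big[\Lambda(A'-k(p_m))-\Lambda(A')\big]=\E\int_0^{k(p_m)}w(A'-v)\,dv .
\end{equation}
Take $\delta=\delta_m$ and $x_0=\E A'-\delta/2$. Then $\Var(A')\le1/2$, so $\E|A'-v-x_0|\le\sqrt{3}/2$ for $v\in[0,\delta]$. By Jensen's inequality, $\E w(A'-v)\ge e^{-\sqrt3/2}/2>1/5$. As $p_m$ is independent of $A'$, we get $S(R)\ge\E k(p_m)/5$. Finally, $k\ge\delta d\ge\delta(1-\ell f)_+$ and $f\ge\pi_0$, so $\E k(p_m)\ge\delta\pi_0(1-\ell)=\delta(\pi_0-\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $0\le h\le\eta\le1$ with $h(0)=0$. For all $y\ge0$,
\[
(1-y)_+=(1-y)\Lambda+(1-y)_+(1-\Lambda)+(y-1)_+\Lambda\ge(1-y)\Lambda+|1-y|\,w .
\]
Evaluate this at $A^\circ$ with $y=\lambda(\tau)$. By Lemma~\ref{lem:dual}(b),
\[
S(R)\ge\E\Big[(1-\alpha\lambda(\tau))\int_{A^\circ}^{A^\circ+h(\tau)}w(x)\,dx+|1-\lambda(\tau)|\,w(A^\circ)\Big].
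\]
The interval of integration contains $A$, so $w\ge e^{-\eta}w(A)$ on it. Also $1-\alpha\lambda\ge0$ and $(1-\alpha\lambda)h\ge(1-\alpha)h-\alpha\eta|1-\lambda|$. Therefore
\begin{equation}\label{eq:lowerB}
S(R)\ge e^{-\eta}\,\E\Big[w(A)\big\{(1-\alpha)h(\tau)+(1-\alpha\eta)d(\tau)\big\}\Big].
\end{equation}
Take $h=(\delta_m/2-d)_+$, $\eta=1/2$ and $x_0=\E A$. The term in braces is at least $(1-\alpha)\delta_m/2$. Since $h\le(\delta_m-d)_+/2$, we have $\Var(A)\le1/8$, and Jensen's inequality gives $\E w(A)\ge e^{-1/\sqrt8}/2$. The claim follows from $e^{-1/2-1/\sqrt8}/4>1/10$.
\end{proof}

\section{Elaboration for smooth densities}\label{sec:smooth}

For smooth densities the same inequalities give much tighter constants. Fix a monotone two-groups model, let $m\to\infty$, and assume:
\begin{itemize}
\item[(A)] $f(t^*)=1/\ell$ for some $t^*\in(0,1)$, and $f$ is continuously differentiable near $t^*$ with $f'(t^*)<0$.
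\end{itemize}
Put $\kappa=(\ell^2|f'(t^*)|)^{1/3}$. Besides the shortfall, we study the weighted classification loss $(V/\alpha-R)/m$, where $V$ is the number of false discoveries. The Bayes rule rejects when $p_i\le t^*$ \citep{sun2007}. Conditioning on the $p$-values shows that the regret relative to this rule is
\begin{equation}\label{eq:regret}
\Reg(R)=\E\,r_m(\tau),\qquad
r_m(t)=\frac1m\sum_{i=1}^m|1-\lambda(p_i)|\,1\{t\wedge t^*<p_i\le t\vee t^*\}.
\end{equation}

\subsection{Comparing SL with the best possible procedure}

Let $Z$ have Chernoff's distribution, the law of the maximizer of two-sided Brownian motion minus $t^2$. It is symmetric, with $\E|Z|=0.4127\ldots$ and $\E Z^2=0.2635\ldots$ \citep{groeneboom2001}. Under (A), \citet[Section 3.3]{soloff2024} show that SL$(\ell)$ satisfies
\begin{equation}\label{eq:known}
m^{1/3}(\lambda(\tau)-1)\xrightarrow{d}2^{2/3}\kappa Z,\qquad
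m^{2/3}\Reg(R_\ell)\to\frac{2^{1/3}\E Z^2}{\kappa}\approx\frac{0.3321}{\kappa}.
\end{equation}
The uniform integrability in Lemma~\ref{lem:tail} of the appendix then yields
\[
m^{1/3}S(R_\ell)\to2^{-1/3}\kappa\,\E|Z|\approx0.3276\,\kappa .
\]

\begin{theorem}\label{thm:smooth}
Assume (A), and let $R^{(m)}$ be any sequence of procedures in $\C_0(\ell)$, or any sequence in $\C(\alpha)$. Put $\theta=1$ in the first case and $\theta=1-\alpha$ in the second. Then, with $\Phi$ the standard normal cdf,
\begin{align}
\liminf_{m\to\infty}\,m^{1/3}S(R^{(m)})&\ge\tfrac32e^{9/8}\Phi(-\tfrac32)\,\theta^{1/3}\kappa\approx0.3087\,\theta^{1/3}\kappa,\label{eq:asymS}\\
\liminf_{m\to\infty}\,m^{2/3}\Reg(R^{(m)})&\ge\tfrac3{80}(6\theta)^{2/3}/\kappa\approx0.1238\,\theta^{2/3}/\kappa.\label{eq:asymR}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:smooth}. Since $\kappa$ cancels, the ratios to SL in Table~\ref{tab:ratios} are the same at every model satisfying (A).

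\begin{table}[ht]
\centering
\caption{Asymptotic lower bounds on the performance of any procedure divided by that of SL$(\alpha/\pi_0)$, rounded down.}
\label{tab:ratios}
\begin{tabular}{lcccc}
\toprule
& $\C_0(\ell)$ & $\C(0.05)$ & $\C(0.1)$ & $\C(0.2)$\\
\midrule
Shortfall & 0.94 & 0.92 & 0.90 & 0.87\\
Regret & 0.37 & 0.36 & 0.34 & 0.32\\
\bottomrule
\end{tabular}
\end{table}

The benchmark for $\C(\alpha)$ uses $\pi_0$, but it can sometimes be attained without this knowledge. \citet{soloff2024} show that \eqref{eq:known} remains true for SL$(\alpha/\hat\pi_0)$ if
\[
\P(|\hat\pi_0-\pi_0|>\epsilon m^{-1/3})=o(m^{-2/3})\quad\text{for every }\epsilon>0 .
\]
They note that Storey's estimator $\hat\pi_0=(1+\#\{i:p_i>s\})/\{m(1-s)\}$ with $s=1-m^{-1/5}$ qualifies if $f_1$ is twice continuously differentiable near $1$ and $f_1(1)=f_1'(1)=0$.

Restricting this procedure to $p$-values at most $s$ alters it only if $\alpha/\hat\pi_0>s$, an event of probability $o(m^{-2/3})$. The restricted procedure lies in $\C(\alpha)$. Indeed, by Lemma~\ref{lem:local}(a), a true null $i$ is the boundary with conditional probability at most $\alpha(1-s)/(1+\#\{j\ne i:p_j>s\})$, whose mean is at most $\alpha/m_0$. At such models, Storey-adjusted SL is therefore optimal among all valid procedures up to the factors in Table~\ref{tab:ratios}.

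\subsection{Weakening the guarantee}

Theorem~\ref{thm:smooth} uses validity for arbitrary non-null distributions. The rate of the regret does not improve if validity is demanded only for monotone densities, as in the original max-lfdr criterion of \citet{soloff2024}, even when $\pi_0$ is known.

\begin{proposition}\label{prop:weak}
Suppose $\bFDR(R^{(m)})\le\alpha$ in every monotone two-groups model with null proportion $\pi_0$. Then $\liminf_m m^{2/3}\Reg(R^{(m)})>0$ at each such model satisfying (A).
\end{proposition}

The proof is in Appendix~\ref{app:weak}. Any kernel or parametric method with regret $o(m^{-2/3})$ at even one of these models must therefore fail to control the bFDR over the monotone class.

\section{Further results on admissibility and monotonicity}

MASL enlarges the rejection set of SL but gives up the factor $m_0/m$ in its guarantee. This trade is unavoidable.

\begin{proposition}
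SL$(\ell)$ is admissible in $\C_0(\ell)$: if $R\in\C_0(\ell)$ and $R\ge R_\ell$, then $R=R_\ell$ almost everywhere.
\end{proposition}

\begin{proof}
Work under the global null, and let $q_i\le\ell/m$ be the probability, given $p_{-i}$, that $i$ is the boundary index of $R$. We have $\sum_i\E q_i=\P(R>0)\ge\P(R_\ell>0)=\ell$. So $q_i=\ell/m$ and $\{R>0\}=\{R_\ell>0\}$ almost surely. Consequently
\[
\E p_{(R)}=\E\Big[\sum_ip_i;\,R>0\Big]-\sum_i\E\Big[q_i\sum_{j\ne i}p_j\Big]
\]
takes the same value for $R$ as for $R_\ell$. Since $p_{(R)}\ge p_{(R_\ell)}$, the two thresholds agree almost surely.
\end{proof}

On the other hand, SL does not exactly minimize the shortfall in $\C_0(\ell)$, even for $m=2$. Let $\ell=1/4$, and let $I_1,I_2,I_3$ be the consecutive thirds of $(0,1/4]$. When both $p$-values lie in $(0,1/4]$, SL makes two rejections if their gap is at most $1/8$, and one otherwise. On this square only, let $R=2$ if the $p$-values lie in adjacent thirds, or in the same third with gap at most $1/24$, and let $R=1$ otherwise. With one $p$-value fixed in $(0,1/4]$, the other is the boundary on a set of length $1/12+1/24=\ell/2$. Hence $R\in\C_0(\ell)$.

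Now let $f$ equal $5,4,1$ on $I_1,I_2,I_3$ and $\pi_0=2/9$ elsewhere. The shortfall is $\P(\tau=0)+\P(\tau\in I_1)/5$. The modification moves the threshold out of $I_1$ on a triangle in $I_1\times I_2$, where the joint density is $20$. It moves the threshold into $I_1$ on a triangle of equal area in $I_1\times I_3$, where the joint density is $5$. The same holds for the mirror images, so $S(R)<S(R_\ell)$.

Finally, \citet{mostow2026b} argue by example that monotonicity is an unsuitable restriction for bFDR control. For monotone rejection sets this can be made exact.

\begin{proposition}
Suppose $R\in\C(\alpha)$, and that decreasing $p$-values never removes a hypothesis from its rejection set. Then $R$ controls the family-wise error rate at level $\alpha$. Under (A), every sequence of such procedures has $\liminf_m S(R^{(m)})>0$.
\end{proposition}

\begin{proof}
Set all non-null $p$-values to zero. Any false rejection persists, and the boundary hypothesis is then almost surely true. So the family-wise error rate is at most the bFDR in the new configuration. For fixed $t\in(0,t^*)$, some null $p$-value lies below $t$ with probability tending to one. Thus $\P(\tau>t)\le\alpha+o(1)$, and $\liminf_m S(R^{(m)})\ge(1-\alpha)(1-\lambda(t))>0$.
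\end{proof}

\section{Discussion}

Our results locate the room that remains for improving SL. Learning $\pi_0$ can bring large gains, since SL$(\alpha)$ aims at the lfdr level $\pi_0\alpha$ rather than $\alpha$. Once that is done, no construction, by closure or otherwise, can improve the rate of the shortfall at any monotone model or the rate of the regret at any model satisfying (A). At $\alpha=0.1$, the remaining asymptotic gain in shortfall at such a model is below $10\%$. Procedures that are valid under a model of dependence containing all independent configurations belong to $\C(\alpha)$, so the bounds cover them too.

Two questions remain open. First, we have not found the exact optimal constants. In $\C_0(\ell)$, the best asymptotic ratio to SL lies in $[0.94,1]$ for the shortfall and in $[0.37,1]$ for the regret. Second, Theorem~\ref{thm:main}(iii) does not charge for estimating $\pi_0$. It need not be attainable in $\C(\alpha)$ when $\pi_0$ is poorly identified, and a matching bound in that case would need an additional term.

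\appendix
\section{Appendix}

Assume (A) throughout, and write
\[
g_m(t)=m^{1/3}(1-\lambda(t))/\kappa,\qquad G_m=g_m(\tau),\qquad U_m=m^{1/3}(\tau-t^*).
\]
The function $\lambda$ is bounded and nondecreasing, with $\lambda'(t^*)=\ell|f'(t^*)|>0$. So there are $c_1,c_2>0$ such that
\begin{equation}\label{eq:linear}
c_1|t-t^*|\le|1-\lambda(t)|\le c_2|t-t^*|,\qquad t\in[0,1].
\end{equation}

\subsection{Regret and the location of the threshold}

\begin{lemma}\label{lem:tail}
Along any subsequence on which $m^{2/3}\Reg(R^{(m)})$ is bounded, $|G_m|^{3/2}$ is uniformly integrable and $m^{2/3}r_m(\tau)-G_m^2/(2\kappa)\to0$ in probability.
\end{lemma}

\begin{proof}
Let $u\ge1$ satisfy $t^*+um^{-1/3}<1$; for larger $u$ the event $\{U_m>u\}$ is empty. Let $N$ count the $p$-values in $(t^*+um^{-1/3}/2,\ t^*+um^{-1/3}]$. Then $\E N\ge\pi_0um^{2/3}/2\ge\pi_0u^3/2$, so Chebyshev's inequality gives $\P(N<\E N/2)\le8/(\pi_0u^3)$.

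If $U_m>u$ and $N\ge\E N/2$, then \eqref{eq:regret} and \eqref{eq:linear} give $m^{2/3}r_m(\tau)\ge c_1\pi_0u^2/8$. Markov's inequality now shows $\P(U_m>u)\le C/u^2$ for a constant $C$. The left tail is treated in the same way. By \eqref{eq:linear}, this proves the first claim.

For fixed $u$, the variable $m^{2/3}r_m(t^*+um^{-1/3})$ has mean tending to $|f'(t^*)|u^2/2$ and variance $O(m^{-2/3})$. It is monotone in $u$ on each side of zero, so the convergence in probability is locally uniform. The second claim follows, since $U_m$ is tight and $G_m+\ell|f'(t^*)|U_m/\kappa\to0$ in probability.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

Define $A$ and $A^\circ$ by the part of Lemma~\ref{lem:dual} that matches the class. Let $\varphi\ge0$ be continuous with compact support, and take
\begin{equation}\label{eq:h}
h=\kappa m^{-1/3}\varphi(g_m)/\theta .
\end{equation}
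By \eqref{eq:linear}, $h$ is supported within $O(m^{-1/3})$ of $t^*$. Thus $h(0)=0$ for large $m$, and $\E h(p_1)=O(m^{-2/3})$. A $p$-value in this support enters the sum $A$ with conditional probability $\theta+o(1)$. Changing variables from $t$ to $g_m(t)$ gives
\[
\Var(A)\to\theta\cdot\frac{\kappa^2}{\theta^2}\cdot\frac1\ell\cdot\frac{\kappa}{\ell|f'(t^*)|}\int\varphi^2=\frac1\theta\int\varphi^2=:\sigma^2 .
\]
The summands are uniformly $O(m^{-1/3})$. By Lindeberg's theorem, $A-\E A$ converges in law to $N(0,\sigma^2)$. So do $A^\circ-\E A$ and, for $\C_0(\ell)$, $A'-\E A$.

\paragraph{Shortfall.}
Let $\delta=\frac32\theta^{1/3}\kappa m^{-1/3}$, $h=(\delta-d)_+/\theta$ and $x_0=\E A$. Since $d/|1-\lambda|\to1$ at $t^*$, the same calculation applies with $\varphi(g)=(\frac32\theta^{1/3}-|g|)_+$, and gives $\sigma=3/2$. Hence $\E w(A)$, and for $\C_0(\ell)$ also $\E w(A')$, tends to $e^{\sigma^2/2}\Phi(-\sigma)=e^{9/8}\Phi(-3/2)$.

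For $\C_0(\ell)$, inequality \eqref{eq:lowerA} gives
\[
S(R^{(m)})\ge e^{-\delta}\{\delta-\E h(p_1)\}\,\E w(A').
\]
For $\C(\alpha)$, inequality \eqref{eq:lowerB} with $\eta=\delta/\theta$ gives
\[
S(R^{(m)})\ge e^{-\eta}(1-\alpha\eta)\,\delta\,\E w(A).
\]
Each implies \eqref{eq:asymS}.

\paragraph{Regret.}
We may assume that the limit inferior $r$ in \eqref{eq:asymR} is finite, and pass to a subsequence attaining it. Use \eqref{eq:h} with
\[
\varphi(g)=(\beta^2-g_+^2-4g_-^2)_+,\qquad\beta=(6\theta)^{1/3},\qquad\text{so that}\quad\sigma^2=\frac{4\beta^5}{5\theta}=\frac{24}5\beta^2 .
\]
Let $W_m=\E A-A^\circ$. By Lemma~\ref{lem:tail}, $(G_m,W_m)$ converges in law along a further subsequence to some $(G,W)$ with $W\sim N(0,\sigma^2)$. The same lemma and Fatou's lemma give $\E G^2\le2\kappa r$.

Let $\Psi\ge0$ be bounded with two bounded derivatives, and apply Lemma~\ref{lem:dual} with $\Lambda(x)=\Psi(\E A-x)$. In case (a), $A=A^\circ+h(\tau)$ and $\E\Lambda(A')=\E\Lambda(A)+O(m^{-2/3})$. In case (b), $1-\alpha\lambda=\theta+O(m^{-1/3})$ on the support of $h$. In both cases,
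\[
\E\big[(1-\lambda(\tau))\Psi(W_m)\big]\ge\theta\,\E\big[\Psi(W_m)-\Psi(W_m-h(\tau))\big]-O(m^{-2/3}).
\]
Multiply by $m^{1/3}/\kappa$, expand $\Psi$ to first order, and use the uniform integrability of $G_m$. In the limit,
\[
\E[G\Psi(W)]\ge\E[\varphi(G)\Psi'(W)].
\]
Choose a sequence of such functions with $\Psi(0)=0$, $0\le\Psi'\le1_{(0,\infty)}$ and $\Psi'\to1_{(0,\infty)}$ pointwise. Since $\E|GW|<\infty$, dominated convergence gives
\[
\E[\varphi(G);W>0]\le\E[GW_+]\le3\E G_+^2+\tfrac1{12}\E W_+^2=3\E G_+^2+\beta^2/5 .
\]
On the other hand, $\varphi(g)\ge\beta^2-g_+^2-4g_-^2$ shows that the left side is at least $\beta^2/2-\E G_+^2-4\E G_-^2$. Therefore $4\E G^2\ge3\beta^2/10$, and $r\ge3\beta^2/(80\kappa)$. This is \eqref{eq:asymR}. \qed

\subsection{Proof of Proposition~\ref{prop:weak}}\label{app:weak}

We use a two-point argument in the style of \citet{brown1996}. Suppose $m^{2/3}\Reg(R^{(m)})\to0$ along a subsequence. By Lemma~\ref{lem:tail} and \eqref{eq:linear}, $U_m\to0$ in probability and $\E|G_m|^{3/2}\to0$. Choose a smooth, compactly supported $\varphi\ge0$ with $\varphi(0)>0$ and $\sup|\varphi'|<|f'(t^*)|$, and define
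\[
\tilde f(t)=f(t)-m^{-1/3}\varphi\big(m^{1/3}(t-t^*)\big)+m^{-2/3}\int\varphi .
\]
For large $m$, this is a nonincreasing density with $\tilde f\ge\pi_0$. It therefore defines a monotone two-groups model with null proportion $\pi_0$, whose quantities we mark with a tilde.

We have $\int(\tilde f-f)^2/f=O(1/m)$ and $\sup|\tilde f/f-1|\to0$. So the likelihood ratio of the $m$ $p$-values has third moment $(1+O(1/m))^m=O(1)$ under $f$. H\"older's inequality gives $\tilde\E|G_m|\to0$ and $\tilde\E\varphi(U_m)\to\varphi(0)$.

Since $\tilde\lambda-\lambda=(f-\tilde f)/(\ell f\tilde f)$ on $(0,1]$, there is a constant $c_3>0$ such that
\[
m^{1/3}\,\tilde\E\big[1-\tilde\lambda(\tau)\big]\le\kappa\,\tilde\E|G_m|-c_3\,\tilde\E\varphi(U_m)+O(m^{-1/3})\to-c_3\varphi(0)<0 .
\]
For large $m$ in the subsequence, the bFDR in the perturbed model is then $\alpha\tilde\E\tilde\lambda(\tau)>\alpha$, a contradiction. \qed

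\end{document}
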